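# Optimal Embedding Parametrization in a Linear Language Model: The Effect of Token Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametrization prescribes how initialization and learning rates (LRs) scale with model width $d$. Hayou and Liu derived a $\sqrt d$-rule for the embedding LR when the vocabulary size $m$ is large. They left open whether the resulting limit is optimal, and whether an optimal parametrization should use the token frequencies $\alpha_i$. We answer both questions in their model: two linear layers, square loss, Gaussian initial residuals and infinite batch size. We take Zipf exponent $1$ and $d\log^4d\le m\le \mathrm{poly}(d)$.

Every stable parametrization with a frequency-independent Gaussian initialization, including $\mu$P and the $\sqrt d$-rule, needs $d^{\theta/4-o(1)}$ steps of SignSGD or Adam to obtain a fraction $\theta$ of the best possible loss reduction. In contrast, $\mu$P with embedding variances close to $1/\alpha_i$, capped for rare tokens, obtains a fraction $1-o(1)$ in *one* step.

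We also construct a two-phase SignSGD schedule that starts from zero embeddings, lies outside the class above, and uses no frequency information. It reaches a fraction $1-\varepsilon$ in $O(\log(1/\varepsilon))$ steps, and its embedding LR has a sharp threshold.

## 1 Introduction

The hyperparameters of a large language model are often tuned at a small width and carried over by a scaling rule. The best-known rule, $\mu$P [1], is derived with the vocabulary held fixed. Hayou and Liu [2] let the vocabulary grow and computed the size of one SignSGD update in a model with an embedding layer and a projection layer. This led them to the Large Vocabulary Parametrization (LVP), in which the embedding LR is $\sqrt d$ times the other LRs.

Update sizes do not tell us how much the loss decreases. The discussion in [2] therefore leaves open whether the LVP limit is optimal, and suggests that an optimal parametrization may need token frequencies. We study these questions by comparing the decrease in loss with the largest decrease that the width allows.

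**Related works.** Kalra and Barkeshli [3] find empirically that the embedding LR explains most of the advantage of $\mu$P. Hayou [4] proves LR transfer for linear networks with fixed input and output dimensions.

Under Zipf's law, Kunstner and Bach [5] analyze sign descent on a bigram model without a width bottleneck. Enoch and Dohmatob [6] add fixed random embeddings and compute the loss at convergence. The fraction $\log d/\log m$ and the factors $\alpha_i/(\alpha_i+\lambda)$ that appear below also appear in their work.

The closest dynamical result is due to Kim et al. [7]. They count the associations stored by one step of Muon, SGD or Newton's method with fixed embeddings, and treat later steps under a thresholded-gradient approximation. Our lower bound concerns a different model. It allows both layers to train and holds for the exact dynamics at every horizon.

Frequency-dependent LRs [8], frequency-dependent storage weights [9] and the rescaling of inputs to equal variance [10] are established ideas. We show that the last of these is necessary for short stable runs in this model, and that it makes one sign step asymptotically optimal.

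Our results, all for the model of [2], are as follows. Statements about fractions assume Zipf exponent $1$ and $d\log^4d\le m\le\mathrm{poly}(d)$.

- **A lower bound.** A stable parametrization with a common initial embedding variance learns $O(T^4)$ tokens in $T$ steps, whatever the width. This holds for every Zipf exponent above $1/2$ and $m\ge4d$. The fraction of the best loss reduction it obtains is at most $4\log T/\log d+o(1)$ (Theorem 1).
- **An optimal parametrization.** With frequency-dependent variances, one step obtains a fraction $1-o(1)$ (Theorem 2). For every Zipf exponent above $1/2$, a variant learns $\Omega(d)$ tokens in $O(\log d)$ steps (Theorem 3).
- **An example that delimits the lower bound.** Starting from zero embeddings, two equal SignSGD steps can build a sparse hash of the vocabulary. Training the projection afterwards gets arbitrarily close to the optimum in a number of steps independent of width (Theorem 4).

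## 2 Neural Parametrizations and Loss Reduction

The model maps token $i\in[m]$ to $E_iW$, where $E\in\mathbb R^{m\times d}$, $W\in\mathbb R^{d\times m}$ and $d\le m$. The frequencies $\alpha_1\ge\dots\ge\alpha_m>0$ sum to one, and $D=\mathrm{Diag}(\alpha)$. Given targets $Z$, the residual at step $t$ is $R_t=Z-E_tW_t$. The loss is
$$\sum_i\alpha_i|R_{i,t}|_m^2,\qquad\text{where } |y|_m=\|y\|/\sqrt m .$$

**Notation.** We write $\mathcal S$ for the entrywise sign, with $\mathcal S(0)=0$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. *Zipf's law with exponent $a$* means $\alpha_i\propto i^{-a}$. For $a=1$ we have $\alpha_i=1/(iH)$, where $H=\sum_{i\le m}1/i$. The *Zipf limit* means
$$a=1,\qquad d\to\infty,\qquad d\log^4d\le m\le d^{C_0},$$
with $C_0$ fixed. In this limit $H=\Theta(\log d)$.

**Assumption 1.** *The matrix $\Xi=R_0$ has iid $\mathcal N(0,1)$ entries and is independent of $(E_0,W_0)$.*

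This is Assumption 2 of [2], together with the independence used in their proofs, and it is in force throughout. It amounts to fitting Gaussian targets with the centered model $EW-E_0W_0$.

**Parametrizations.** The initial weights are independent centered Gaussians, with variance $\sigma_i^2$ in row $i$ of $E$ and $\sigma_W^2$ in $W$. The corresponding LRs are $\eta_i$ and $\eta_W$. A SignSGD step is
$$\Delta E_i=\eta_i\,\mathcal S(R_iW^\top),\qquad \Delta W=\eta_W\,\mathcal S(E^\top DR).$$
As in [2], the output of token $i$ changes by the sum of three terms,
$$\delta_W^i=E_i\Delta W,\qquad \delta_E^i=\Delta E_iW,\qquad \delta^i_{W,E}=\Delta E_i\Delta W .$$
For each of them we write $\bar\delta=(\mathbb E|\delta|_m^2)^{1/2}$. We also set
$$q_i=\alpha_i\sigma_i^2,\qquad \Lambda=\max_iq_i,\qquad v=\sum_i\alpha_iq_i\le\Lambda .$$

| | Embedding init. var. | Embedding LR | Output init. var. | Output LR |
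|---|---|---|---|---|
| $\mu$P | $1$ | $\eta$ | $d^{-2}$ | $\eta/d$ |
| LVP | $d^{-1}$ | $\eta d^{-1/2}$ | $d^{-1}$ | $\eta/d$ |
| Frequency-aware | $(\alpha_i+H/d)^{-1}$ | $\eta$ | $d^{-2}$ | $\eta\sqrt{\pi v/2}\,/d$ |

*Table 1: Three parametrizations. In the last row, $v=\Theta(1)$ in the Zipf limit.*

**Stability.** Fix a constant $K\ge1$. A parametrization is *stable* if, for every token $i$,

1. $\eta_i\le K\sigma_i$, and
2. a SignSGD step from initialization has $\bar\delta_W^i\le K$.

These are the usual requirements that one step blow up neither the embedding nor the output. Since $\bar\delta_W^i\le d\eta_W\sigma_i$, both $\mu$P and LVP are stable. There is no condition on $\sigma_W$.

An optimizer is *Adam-like* if each step moves every entry of $E_i$ by at most $K\eta_i$, and every entry of $W$ by at most $K\eta_W$. This covers SignSGD under any schedule with these peak LRs. It also covers Adam without weight decay when $\beta_1^2<\beta_2$, because Cauchy–Schwarz bounds its normalized update by $[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$.

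**Loss reduction.** The expected initial loss is $1$. Define the *gains*
$$g_{i,t}=1-\mathbb E|R_{i,t}|_m^2,\qquad G_t=\sum_i\alpha_ig_{i,t}.$$
Token $i$ is *learned* at step $t$ if $g_{i,t}\ge1/2$. Since $E_tW_t-E_0W_0$ has rank at most $2d$, no parametrization or optimizer has a gain above
$$G^*=1-\mathbb E\min_{\operatorname{rank}F\le2d}\sum_i\alpha_i|\Xi_i-F_i|_m^2 .$$

**Lemma 1 (Best possible gain).** *In the Zipf limit, $G^*=(\log d+O(1))/H$. In particular, $G^*$ is bounded away from zero.*

*Proof.* Fitting the first $d$ rows gives $G^*\ge(\log d)/H$.

Conversely, let $Q$ project onto the row space of $F$. The loss of row $i$ decreases by at most $|\Xi_iQ|_m^2$. The first $d$ rows contribute at most $(1+\log d)/H$ in expectation. The others contribute at most $(2d/m)\|A\Xi\|_{op}^2$, where $A=\mathrm{Diag}(\sqrt{\alpha_i}\,1_{i>d})$. By fact (F1) of the appendix, this has mean at most $4d/m+6/H$. ∎

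## 3 Theoretical Analysis

### 3.1 A Lower Bound for Adam-like Optimizers

Fitting many independent targets requires the projection to travel far. The next lemma quantifies this. Its proof adapts the duality argument used to bound factorization norms of random matrices [11].

**Lemma 2 (Token budget).** *Suppose that $\|W_T-W_0\|_\infty\le B$ almost surely and $\mathbb E\|E_{i,T}\|^2\le ds_i^2$. Let $\gamma_i=(g_{i,T}-d/m)_+$. Then*
$$\sum_i\gamma_i^2/s_i^2\le20\,d^2B^2 .$$

*Proof.* Let $P$ project onto the orthogonal complement of the row space of $W_0$, and put $V=(W_T-W_0)P$. Then $R_{i,T}P=\Xi_iP-E_{i,T}V$, so
$$\|R_{i,T}\|^2\ge\|\Xi_iP\|^2-2\langle\Xi_iV^\top,E_{i,T}\rangle .$$
Since $P$ is independent of $\Xi$, we have $\mathbb E\|\Xi_iP\|^2\ge m-d$. Cauchy–Schwarz then gives
$$\gamma_i^2/s_i^2\le 4dm^{-2}\,\mathbb E\|\Xi_iV^\top\|^2 .$$
Sum over $i$, and use $\|\Xi V^\top\|_F^2\le\|\Xi\|_{op}^2\,dmB^2$ together with $\mathbb E\|\Xi\|_{op}^2\le5m$ from (F1). ∎

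Stability limits how far the projection moves in one step, and the limit is set by the token with the largest $q_i$. Combining the two facts gives the lower bound. The remaining proofs are in Appendix A.

**Theorem 1 (Stable parametrizations need token frequencies).** *Run an Adam-like optimizer for $T\ge1$ steps under a stable parametrization, and let $N=400K^8T^4$.*

*(a) Assume Zipf's law with $a>1/2$ and $m\ge4d$. If all $\sigma_i$ are equal, at most $16\,\zeta(2a)N$ tokens are learned at step $T$, where $\zeta$ is the Riemann zeta function.*

*(b) For arbitrary frequencies and every $\varepsilon>0$,*
$$G_T\le\frac dm+\sqrt{N\varepsilon}+\sum_{i:\ \varepsilon\Lambda\le\alpha_i\sigma_i^2\le\Lambda}\alpha_i .$$

*(c) In the Zipf limit, if the $\sigma_i$ take at most $J$ distinct values, then*
$$\frac{G_T}{G^*}\le J\,\frac{4\log T+O(\log\log d)}{\log d}.$$

For $\mu$P and LVP we have $J=1$. They obtain no positive limiting fraction of $G^*$ in $d^{o(1)}$ steps, and they need $d^{\theta/4-o(1)}$ steps for a fraction $\theta$. Per-token LRs within the stable range do not help.

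Part (b) also identifies the remedy. At a fixed horizon and with $m\gg d$, essentially all of the gain must come from tokens with $\sigma_i^2\asymp\Lambda/\alpha_i$.

**What about larger embedding learning rates?** For constant layerwise LRs, the condition $\eta_i\le K\sigma_i$ can be replaced by the criterion of [2], imposed on two steps.

**Proposition 1.** *In the Zipf limit, run SignSGD with constant LRs, $\sigma_i=\sigma_E\ge0$, $\eta_i=\eta_E$ and $\sigma_W>0$. The four hyperparameters may depend arbitrarily on $d$ and $m$. Suppose that $\bar\delta_E^i,\bar\delta_W^i,\bar\delta_{W,E}^i\le K$ for all $i$ at the first step, and that $\sum_i\alpha_i(\bar\delta_W^i)^2\le K^2$ at the second. Then the bound of Theorem 1(c) holds with $J=1$.*

**Extension to deeper architectures.** Lemma 2 does not use how $E_T$ is computed. Under Assumption 1, its rows may be the final hidden states of any network on the $m$ inputs. Suppose these states have unit root mean square and each entry of $W$ moves by at most $\eta/d$ per step. Then $\sum_i\gamma_i^2\le20\eta^2T^2$, however the earlier layers are trained.

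### 3.2 An Optimal Parametrization

The last row of Table 1 makes $q_i$ nearly constant over the first $d^{1-o(1)}$ tokens. This suffices to reach the benchmark $G^*$.

**Theorem 2 (One step is asymptotically optimal).** *In the Zipf limit, the frequency-aware parametrization is stable, with $K$ depending only on $\eta$. Uniformly for $\eta$ in a bounded interval, one SignSGD step gives*
$$\frac{G_1}{G^*}=2\eta-\eta^2+O\!\left(\frac{\log\log d}{\log d}\right).$$
*The expected loss after $t$ steps is $O(t^4)$, uniformly in $d$.*

The formula for $G_1$ also applies to Adam with bias correction and zero $\epsilon$, whose first step is a SignSGD step. On any bounded interval containing $1$, the optimal one-step value of $\eta$ converges to $1$, so it transfers across width and vocabulary size. At $\eta=1$, no other parametrization, optimizer or training horizon improves the gain to leading order.

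A separation persists over the whole range of Zipf exponents considered in [2].

**Theorem 3 (Other Zipf exponents).** *Assume Zipf's law with fixed $a>1/2$, let $d$ be large, and put $k=\lfloor d/100\rfloor$. Take $\sigma_i^2=1/\alpha_i$ for $i\le k$, $\sigma_i=0$ for $i>k$, and $\eta_i=0$ for all $i$. There is a nonincreasing schedule for $\eta_W$ under which SignSGD reaches $g_{i,T}\ge1-1/d$ for all $i\le k$ in $T=O_a(\log d)$ steps. The expected loss stays $O(1)$, and the first step has $\bar\delta_W^1\le2$.*

The proof of Theorem 1(a) uses the second stability condition only for token $1$. Thus, for $m\ge4d$ and under the same stability requirements, learning $k$ tokens takes $\Omega(d^{1/4})$ steps with equal variances and $O(\log d)$ steps with frequency-dependent ones.

## 4 An Example Without Frequency Information

One might expect the lower bound to hold for every frequency-independent schedule that keeps the outputs bounded. The following example shows that it does not.

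Fix $\beta>0$, let $z\sim\mathcal N(0,1)$, and put
$$\tau=\sqrt{2\beta\log d},\qquad p=\mathbb P(|z|>\tau)=d^{-\beta+o(1)},\qquad r=pd .$$
Start from $E_0=0$ and any $\sigma_W>0$, and run SignSGD in two phases.

1. Take two steps on $E$ only, both with LR $\eta_E=\tau/(\sigma_W\sqrt m)$.
2. Take $n\ge1$ steps on $W$ only, with LRs $h_s/(2\eta_Er)$ for $s=1,\dots,n$.

With a large vocabulary, $W_0W_0^\top$ is nearly a multiple of the identity. The second step therefore undoes the first, except on a fraction of about $p$ of the coordinates. The resulting embedding is sparse, and frequent tokens seldom share a coordinate, as in a heavy-hitter sketch [12, 13]. Each output coordinate of such a token then follows scalar sign descent:
$$x_0(z)=0,\qquad x_s(z)=x_{s-1}(z)+h_s\,\mathcal S\big(z-x_{s-1}(z)\big).$$

**Theorem 4 (A sharp embedding learning rate).** *Consider this schedule in the Zipf limit.*

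*(a) If $\beta<1$, and $n$ and $h_1,\dots,h_n>0$ are fixed, then*
$$\frac{G_{n+2}}{G^*}\longrightarrow\beta\,\Big(1-\mathbb E\big(z-x_n(z)\big)^2\Big).$$
*At every step, the expected loss and all of $\bar\delta_E^i,\bar\delta_W^i,\bar\delta_{W,E}^i$ are $O(1)$.*

*(b) If $\beta<1$, then for any $n$ and any $h_s\in[0,K]$,*
$$\frac{G_{n+2}}{G^*}\le\beta+\frac{2\log n}{\log d}+o(1).$$

*(c) If $\beta>1$, then $G_{n+2}\le o(1)$ for any $n$ and any $h_s$.*

With $n=1$ and $h_1=\sqrt{2/\pi}$, three steps give the fraction $2\beta/\pi$. The choice $h_s=n2^{-s}$ performs a binary search on $[-n,n]$, so $\mathbb E(z-x_n)^2=O(n^24^{-n})$. Taking $\beta=1-\varepsilon/2$ then gives a fraction $1-\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

For this schedule, with bounded $h_s$ and $n=d^{o(1)}$, the best embedding LR lies just below
$$\eta_E^*=\frac1{\sigma_W}\sqrt{\frac{2\log d}{m}} .$$
The limiting gain in (a) grows quadratically with $\eta_E$ up to this value. Beyond it, the gain disappears.

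## 5 Discussion and Limitations

In the model of [2] and in the Zipf limit, the LVP limit is not optimal, and no stable change of layerwise exponents repairs it. Among stable parametrizations, frequency information is necessary, and it has to enter through the initialization. Theorem 4 shows that a schedule can do without it, so the lower bound cannot be extended to all schedules with bounded outputs.

The results are asymptotic, and we report no experiments. At current widths $d^{1/4}$ is small, and we do not know whether the exponent $1/4$ is sharp.

The lower bound uses the square loss and independent targets. Targets with shared low-rank structure, or sparse targets under cross-entropy, may behave differently. Theorem 2 describes the gain after one step and does not claim that it persists at a constant LR. A normalization layer after the embedding would also erase the per-token scale, which would then have to be applied after that layer. Finally, Theorem 4 relies on exact cancellation between two sign steps, and we do not claim it for Adam.

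## References

[1] G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021. See also G. Yang et al., Tensor Programs V, arXiv:2203.03466.

[2] S. Hayou and L. Liu. Optimal embedding learning rate in LLMs: The effect of vocabulary size. arXiv:2506.15025.

[3] D. S. Kalra and M. Barkeshli. Quantifying hyperparameter transfer and the importance of embedding layer learning rate. arXiv:2605.21486.

[4] S. Hayou. A proof of learning rate transfer under $\mu$P. arXiv:2511.01734.

[5] F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227.

[6] J. Enoch and E. Dohmatob. Exact scaling laws for a random-features bigram model. arXiv:2610.19281.

[7] J. Kim, E. Nichani, D. Wu, A. Bietti and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.

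[8] Y. Li et al. Frequency-aware SGD for efficient embedding learning with provable benefits. ICLR, 2022.

[9] V. Cabannes, E. Dohmatob and A. Bietti. Scaling laws for associative memories. ICLR, 2024.

[10] Y. LeCun, L. Bottou, G. Orr and K.-R. Müller. Efficient BackProp. In *Neural Networks: Tricks of the Trade*, 1998.

[11] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[12] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[13] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 2005.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

The proofs use Lemmas 3 and 4 from Section A.6 and three standard facts [14, 15].

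**(F1)** Let $\Gamma$ be an $n_1\times n_2$ standard Gaussian matrix, and let $A$ be deterministic. The Chevet–Gordon inequality gives $\mathbb E\|A\Gamma\|_{op}\le\|A\|_F+\sqrt{n_2}\|A\|_{op}$. The Poincaré inequality bounds the variance by $\|A\|_{op}^2$. Hence
$$\mathbb E\|A\Gamma\|_{op}^2\le2\|A\|_F^2+3n_2\|A\|_{op}^2 .$$

**(F2)** An $L$-Lipschitz function of $\Gamma$ exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. If $n_1\le n_2$, all singular values of $\Gamma$ lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$, except with probability $2e^{-t^2/2}$.

**(F3)** (Symmetrization and contraction.) Let $Y_j$ be independent integrable random vectors, $\mathcal U$ a bounded set, and $\epsilon_j$ independent uniform signs. For either choice of $\pm$,
$$\mathbb E\sup_{u\in\mathcal U}\pm\sum_j\big(|\langle Y_j,u\rangle|-\mathbb E|\langle Y_j,u\rangle|\big)\le2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle\sum_j\epsilon_jY_j,u\Big\rangle .$$

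We also use an elementary bound for $a=1$. If $\sum_i\gamma_i^2\le N'$ with $N'\ge1$, then
$$G_T\le \frac dm+\frac{\log N'+3}{H}.\tag{1}$$
To see this, use $\gamma_i\le1$ for $i\le\lceil N'\rceil$ and Cauchy–Schwarz for the remaining tokens.

### A.1 Proof of Theorem 1

A token with $\sigma_i=0$ has $\eta_i=0$ and zero gain, so we omit such tokens.

Apply Lemma 3 to a token with $q_i=\Lambda$. Since $B_i\ge1/3$, stability gives $\hat\eta^2\Lambda^2/3\le K^2$, that is,
$$(d\eta_W)^2\le\frac{3\pi K^2v}{2\Lambda^2}.\tag{2}$$
Lemma 2 applies with $B=KT\eta_W$ and $s_i=2K^2T\sigma_i$. Since $120\pi<400$, it yields
$$\sum_i\frac{\gamma_i^2}{\sigma_i^2}\le\frac{Nv}{\Lambda^2}\le\frac N\Lambda .\tag{3}$$

(a) If all $\sigma_i$ equal $\sigma$, then $\sigma^2v/\Lambda^2=\sum_i(\alpha_i/\alpha_1)^2\le\zeta(2a)$. Thus $\sum_i\gamma_i^2\le\zeta(2a)N$, while every learned token has $\gamma_i\ge1/4$.

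(b) Let $I=\{i:q_i<\varepsilon\Lambda\}$. By Cauchy–Schwarz and (3),
$$\sum_{i\in I}\alpha_i\gamma_i\le\Big(\sum_{i\in I}\alpha_iq_i\Big)^{1/2}\Big(\frac N\Lambda\Big)^{1/2}\le\sqrt{N\varepsilon}.$$
For the other tokens, use $\gamma_i\le1$.

(c) Take $\varepsilon=1/(NH^2)$ in (b). Among tokens with a given value of $\sigma_i$, those outside $I$ have ranks within a factor $1/\varepsilon$ of one another. Their total frequency is at most $(1+\log(1/\varepsilon))/H$. Therefore
$$G_T\le \frac dm+\frac{1+J\big(1+\log(NH^2)\big)}H ,$$
and Lemma 1 completes the proof. ∎

### A.2 Proof of Proposition 1

The derivation of (2) gives $d\eta_W\sigma_E\le K\sqrt{3\pi\zeta(2)/2}\le3K$. We will show that $d\eta_W\eta_E=O(H)$. Lemma 2 then gives $\sum_i\gamma_i^2=O(H^2T^4)$, and (1) proves the claim.

We may assume $\eta_E>\sigma_E$. Write $E_1=E_0+\eta_EU$ with $U=\mathcal S(\Xi W_0^\top)$, and let $M=E_1^\top DR_1$.

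**Step 1: an upper bound on the second gradient.** The first-step hypotheses give $\mathbb E|R_{i,1}|_m^2\le(4K)^2$. At the second step, $\eta_W\|M\|_1=\sum_i\alpha_i\langle\delta_W^i,R_{i,1}\rangle$. Hence
$$\eta_W\,\mathbb E\|M\|_1\le4K^2m .\tag{4}$$

**Step 2: a frequent token is still unfitted.** Let $\ell=\lceil45K\rceil$ and $b=\mathcal S(\Xi_\ell)$. We compute $m^{-1}\mathbb E\langle\,\cdot\,,b\rangle$ for each term of $R_{\ell,1}=\Xi_\ell-\delta_E^\ell-\delta_W^\ell-\delta_{W,E}^\ell$.

- For $\Xi_\ell$, the value is $\sqrt{2/\pi}>0.79$.
- For $\delta_E^\ell$, it is at most $m^{-1}\eta_E\,\mathbb E\|W_0b^\top\|_1\le\eta_E\sigma_Wd/\sqrt m$. By Lemma 3(iii), this is at most $K\sqrt{d/m}=o(1)$.
- For $\delta_W^\ell$, use Lemma 3(i) and keep only the first three terms of $Y$. The value is at most $d\eta_W\sigma_E(\alpha_\ell/\alpha_3)\,\mathbb E(\chi_3^2)^{-1/2}\le9K/\ell\le0.2$.
- For $\delta_{W,E}^\ell$, it is zero by the symmetry $E_0\mapsto-E_0$.

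Thus $\mathbb E\langle R_{\ell,1},b\rangle\ge m/2$ for large $d$.

**Step 3: a lower bound on the second gradient.** Write $\langle U_\ell,E_{i,1}\rangle=\eta_Ed\,1_{i=\ell}+e_i$.

Fix $i\ne\ell$ and condition on $\Xi$. The products $U_{\ell j}U_{ij}$ are iid signs with mean $(2/\pi)\arcsin\rho$, where $\rho$ is the cosine between $\Xi_\ell$ and $\Xi_i$. This mean is at most $|\rho|$ in absolute value, and $\mathbb E\rho^2=1/m$. Hence $\mathbb E\langle U_\ell,U_i\rangle^2\le2d$. Since $U$ is independent of $E_0$, we get $\mathbb Ee_i^2\le9\eta_E^2d$ for all $i$.

It follows that
$$\mathbb E\|M\|_1\ge\mathbb E\,U_\ell Mb^\top=\sum_i\alpha_i\,\mathbb E\big[\langle U_\ell,E_{i,1}\rangle\langle R_{i,1},b\rangle\big]\ge m\eta_E\Big(\frac d{2\ell H}-12K\sqrt d\Big).$$
Comparing with (4) gives $d\eta_W\eta_E=O(H)$. ∎

### A.3 Proof of Theorem 2

Here $q_i=1/(1+i/k)$ with $k=d/H^2$. Both $q_i$ and $q_i^2$ differ from $1_{i\le k}$ by at most $2\min(i/k,k/i)$. Hence
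$$v=\sum_i\alpha_iq_i=\frac{\log k+O(1)}H,\qquad\sum_i\alpha_iq_i^2=\frac{\log k+O(1)}H .\tag{5}$$

**Step 1: the first update.** In Lemma 3 we have $\hat\eta=\eta$ and $w\le1/(Hv)=O(1/H)$. Thus $A_i$ and $B_i$ equal $1+O(1/H)$. Since $\sigma_i^2\le d/H$, the conditional variance in Lemma 3(i) is $O(1/H)$. Uniformly in $i$, we obtain
$$(\bar\delta_W^i)^2=\eta^2q_i^2+O(1/H),\qquad m^{-1}\mathbb E\langle\delta_W^i,\Xi_i\rangle=\eta q_i+O(1/H).$$
Together with $\sigma_i^2\ge1/2$, the first identity proves stability.

By Lemma 3(iii), both $\bar\delta_E^i$ and $\bar\delta_{W,E}^i$ are $O(d^{-1/2})$. Therefore
$$g_{i,1}=2\eta q_i-\eta^2q_i^2+O(1/H).$$
Summing with (5) and applying Lemma 1 gives the formula for $G_1/G^*$.

**Step 2: later steps.** Write
$$E_tW_t-E_0W_0=E_0(W_t-W_0)+(E_t-E_0)W_t .$$
We have $q_i\le1$ and $\sum_iq_i\le d/H$, so (F1) gives $\mathbb E\|D^{1/2}E_0\|_{op}^2\le5d$. The first term therefore has frequency-weighted mean square at most $5d^2t^2\eta_W^2=O(t^2)$.

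Each entry of the second term is at most $t\eta$ times the $\ell_1$ norm of a column of $W_t$. Its mean square is $O(t^4)$. ∎

### A.4 Proof of Theorem 3

Here $v=\sum_{i\le k}\alpha_i$, and the first $k$ rows of $D^{1/2}E_0$ form a standard Gaussian matrix $\Gamma$. Fix a column $c$ and let $y=(\sqrt{\alpha_i}R_{ic})_{i\le k}$. A step with $\eta_W=h/d$ sends $y$ to
$$y'=y-\frac hd\,\Gamma\,\mathcal S(\Gamma^\top y).$$

**Step 1: one-step decrease.** By (F3), the quantity $\sup_{\|u\|=1}\big(d\sqrt{2/\pi}-\|\Gamma^\top u\|_1\big)$ has mean at most $2\sqrt{kd}\le d/5$. It is $\sqrt d$-Lipschitz in $\Gamma$. By (F2), except with probability $e^{-\Omega(d)}$,
$$\|\Gamma\|_{op}\le2\sqrt d\qquad\text{and}\qquad\|\Gamma^\top u\|_1\ge d\|u\|/2\ \text{ for all }u .$$
On this event, $\|y'\|^2\le\|y\|^2-h\|y\|+4h^2$. Treating $\|y\|\ge8h$ and $\|y\|<8h$ separately gives
$$\|y'\|\le\max(\|y\|,8h)-h/4 .\tag{6}$$

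**Step 2: the schedule.** Take $n$ steps with $h=\sqrt v$. Then take $n$ steps with $h=(31/32)^s\sqrt v$ for $s=0,\dots,n-1$. If $\|y_0\|\le n\sqrt v/4$, then (6) gives $\|y_n\|\le8\sqrt v$, and by induction $\|y_{2n}\|\le8(31/32)^n\sqrt v$.

Jensen's inequality gives $\mathbb Ee^{\|y_0\|^2/(4v)}\le\sqrt2$. The condition on $y_0$ therefore fails with probability at most $2e^{-n^2/64}$. In all cases, $\|y_t\|\le\|y_0\|+2n\sqrt{v/d}\,\|\Gamma\|_{op}$, which has fourth moment $O(n^4v^2)$. By Cauchy–Schwarz,
$$\sum_{i\le k}\alpha_i(1-g_{i,2n})=\mathbb E\|y_{2n}\|^2\le O(vn^2)\big(e^{-\Omega(n)}+e^{-\Omega(d)}\big).$$
Since $v/\alpha_k\le k^{1+a}$, a choice of $n=O_a(\log d)$ suffices.

**Step 3: boundedness.** On the event of Step 1, (6) gives $\|y_t\|\le\max(\|y_0\|,8)$. The complementary event contributes $o(1)$ by the fourth-moment bound. Tokens $i>k$ keep their initial loss. Thus the expected loss stays $O(1)$.

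In Lemma 3 we have $w=\alpha_1/v$ and $Y\ge w\xi_1^2$. So $B_1\le1/w\le3$ if $w\ge1/3$, and $B_1\le3$ by Lemma 3(ii) otherwise. At the first step,
$$(\bar\delta_W^1)^2\le(2/\pi)B_1+v/(d\alpha_1)\le4 .\qquad∎$$

### A.5 Proof of Theorem 4

The rescaling $(E,W)\mapsto(cE,W/c)$ lets us assume $\sigma_W=1$. We use $X$, $\hat X$, $\bar X$ and the event $\mathcal E$ from Lemma 4.

**Part (a).** During the first phase, every output row has $|\cdot|_m\le2\tau\sqrt d\,\|W_0\|_{op}/m$. This is $o(1)$ both in $L^4$ and uniformly on $\mathcal E$.

Let $F_s=E_2W_{2+s}$ and $B=\sum_sh_s$. Then
$$F_s=F_{s-1}+\frac{h_s}rX\,\mathcal S\big(X^\top D(\Xi-F_{s-1})\big).\tag{7}$$
On $\mathcal E$, the entries of $F_s-F_0$ are at most $2B$ in absolute value, so every residual row has $|\cdot|_m=O(1)$.

Without restriction to $\mathcal E$, the $L^4$ norm of $|F_{i,s}|_m$ is $O(d)$. The complement of $\mathcal E$ therefore contributes $O(d^2m^{-5})$ to all second moments. This proves the boundedness claims and lets us work on $\mathcal E$.

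**Step 1: tokens with $i\le1/(pH^2)$.** Write $R=\Xi-F_{s-1}$. By (7),
$$F_{i,s}-F_{i,s-1}=\frac{h_s}r\sum_{j:X_{ij}\ne0}\mathcal S(R_i+\nu_{ij}),\qquad\nu_{ij}=\frac{X_{ij}}{\alpha_i}\sum_{l\ne i}\alpha_lX_{lj}R_l .$$
On $\mathcal E$,
$$\frac1r\sum_j|\nu_{ij}|_m\le\frac{O(1)}{r\alpha_i}\sum_j\sum_{l\ne i}\alpha_l\bar X_{ij}\bar X_{lj}.$$
The entries of $\bar X$ are independent, so the right side has mean $O(p/\alpha_i)=O(1/H)$.

Let $e_s$ be the maximum over these tokens of $m^{-1}\mathbb E\big[1_{\mathcal E}\|F_{i,s}-x_s(\Xi_i)\|_1\big]$, where $x_s$ acts entrywise. Then $e_0=o(1)$. For real $y,u$ and $t>0$,
$$|\mathcal S(y+u)-\mathcal S(y)|\le2\cdot1_{|y|\le t}+2|u|/t .$$
Apply this with $y=\Xi_{ic}-x_{s-1}(\Xi_{ic})$. The function $x_{s-1}$ takes finitely many values, so $\mathbb P(|y|\le t)=O(t)$. Using $\|X_i\|_1=(1+o(1))r$, we obtain
$$e_s\le e_{s-1}+o(1)+O\Big(t+\frac{e_{s-1}+1/H}t\Big).$$
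Let $d\to\infty$ and then $t\to0$. By induction, $e_s\to0$ for every $s\le n$.

The entries of $F_{i,n}-F_{i,0}-x_n(\Xi_i)$ are bounded on $\mathcal E$, so the convergence also holds in mean square. Hence $g_{i,n+2}\to1-\mathbb E(z-x_n)^2$ uniformly over these tokens. Their total frequency is $(\beta+o(1))(\log d)/H$.

**Step 2: tokens with $1/(pH^2)<i\le1/p$.** Their gains are bounded, and their total frequency is $O(\log H/H)=o(1)$.

**Step 3: tokens with $i>1/p$.** Define
$$\Psi=\sup_{\|u\|_\infty\le1}\sum_{i>1/p}\alpha_i|\langle\hat X_i,u\rangle| .$$
For fixed $u$ we have $\mathbb E|\langle\hat X_i,u\rangle|\le\sqrt r$. By (F3),
$$\mathbb E\Psi\le\sqrt r+2d\Big(p\sum_{i>1/p}\alpha_i^2\Big)^{1/2}=\sqrt r+O(r/H)=o(r).$$
By (7), each column of $F_n-F_0$ equals $(B/r)Xu$ for some $\|u\|_\infty\le1$. On $\mathcal E$, its entries are bounded by $2B$ and $\|X_i-\hat X_i\|_1=o(r)$. Therefore
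$$\sum_{i>1/p}\alpha_i|F_{i,n}-F_{i,0}|_m^2\le2B^2\big(\Psi/r+o(1)\big).$$
The outputs of these tokens vanish in weighted mean square, so they contribute $o(1)$ to the gain. Adding the three ranges and using Lemma 1 proves (a).

**Part (b).** By Lemma 4, $\mathbb E\|E_{i,2}\|^2\le8\eta_E^2r$ for large $d$. Apply Lemma 2 with $s_i^2=8\eta_E^2p$ and $B=Kn/(2\eta_Er)$. This gives $\sum_i\gamma_i^2\le40K^2n^2/p$, and the claim follows from (1).

**Part (c).** Lemma 4 gives $\mathbb P(X_i\ne0)\le2dp+O(m^{-10})=o(1)$. A token with $X_i=0$ keeps its initial residual throughout the second phase. Thus
$$g_{i,n+2}\le\mathbb E\big[|\Xi_i|_m^2\,1_{X_i\ne0}\big]\le\sqrt{3\,\mathbb P(X_i\ne0)}=o(1),$$
uniformly in $i$. ∎

### A.6 Technical Results for SignSGD Dynamics

Let $\xi\in\mathbb R^m$ be a column of $\Xi$. For $v>0$, define
$$w_j=\frac{\alpha_jq_j}v,\qquad w=\max_jw_j,\qquad Y=\sum_jw_j\xi_j^2,\qquad\hat\eta=d\eta_W\sqrt{\frac2{\pi v}},$$
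$$A_i=\mathbb E\big[\xi_i^2Y^{-1/2}\big],\qquad B_i=\mathbb E\big[\xi_i^2Y^{-1}\big].$$

**Lemma 3 (Moments of the first step).**

*(i) Given $\Xi$, the coordinate of $\delta_W^i$ in the column $\xi$ has mean $\hat\eta q_i\xi_iY^{-1/2}$ and variance at most $\eta_W^2d\sigma_i^2$.*

*(ii) We have $(1+2w)^{-1}\le A_i^2\le B_i$. If $w<1/2$, then also $B_i\le(1-2w)^{-1}$.*

*(iii) We have $(\bar\delta_E^i)^2=\eta_i^2\sigma_W^2\big(d+\frac{2d(d-1)}{\pi m}\big)$ and $\bar\delta_{W,E}^i\le\eta_i\eta_W\sqrt d$.*

*Proof.* As in [2], we use the identity $\mathbb E[y\,\mathcal S(y')]=\sqrt{2/\pi}\,\mathrm{Cov}(y,y')/\sqrt{\mathrm{Var}\,y'}$ for centered jointly Gaussian variables.

(i) Given $\Xi$, the coordinate is $\eta_W$ times the sum of the $d$ iid terms $(E_0)_{ij}\,\mathcal S\big(\sum_l\alpha_l\xi_l(E_0)_{lj}\big)$. Each has mean $\sqrt{2/\pi}\,q_i\xi_i/\sqrt{vY}$ and second moment $\sigma_i^2$.

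(ii) Under the probability measure with density $\xi_i^2$, the mean of $Y$ is $1+2w_i$. Two applications of Jensen's inequality give the first claim.

By concavity, $\log(1+2sw_j)\ge(w_j/w)\log(1+2sw)$. Therefore
$$B_i=\int_0^\infty\mathbb E\big[\xi_i^2e^{-sY}\big]\,ds\le\int_0^\infty\prod_j(1+2sw_j)^{-1/2}\,ds\le\int_0^\infty(1+2sw)^{-1/(2w)}\,ds=\frac1{1-2w}.$$

(iii) The first formula is Theorem 3 of [2]. Given $\Xi_i$, the vector $\delta_E^i/\eta_i$ is a sum of $d$ iid vectors with mean $\sigma_W\sqrt{2/\pi}\,\Xi_i/\|\Xi_i\|$ and expected squared norm $m\sigma_W^2$. Expanding the square gives the formula.

For the second claim, condition on $\Xi$ and $W_0$. Each coordinate of $\delta_{W,E}^i$ is then a sum of $d$ independent symmetric terms, each bounded by $\eta_i\eta_W$. ∎

*Remark.* The proof of Theorem 4 in [2] evaluates $\mathbb E[\alpha_i^2\xi_i^2/\sum_j\alpha_j^2\xi_j^2]$ as $\alpha_i^2/\sum_j\alpha_j^2$. This is not an identity: for $m=2$ the expectation is $\alpha_i/(\alpha_1+\alpha_2)$. We use part (ii) in its place.

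**Lemma 4 (Two steps produce a sparse embedding).** *In the setting of Theorem 4 with $\sigma_W=1$, almost surely $E_2=2\eta_EX$ with $X\in\{0,\pm1\}^{m\times d}$. There exist*

- *a matrix $\hat X$ of iid symmetric $\{0,\pm1\}$ entries, each nonzero with probability $p$,*
- *a matrix $\bar X$ of iid Bernoulli entries with mean $(1+o(1))p$, and*
- *an event $\mathcal E$ of probability $1-O(m^{-10})$,*

*such that on $\mathcal E$ we have $\|W_0\|_{op}\le2\sqrt m$, $|\Xi_i|_m\le2$ and $|X_{ij}|\le\bar X_{ij}$ for all $i,j$. If $\beta<1$, then on $\mathcal E$ we also have, uniformly in $i$,*
$$\|X_i-\hat X_i\|_1=o(r),\qquad\|X_i\|_1=(1+o(1))r .$$

*Proof.* Put $\Sigma=W_0W_0^\top/m$, $\tilde\Gamma=\Xi W_0^\top/\sqrt m$ and $U=\mathcal S(\tilde\Gamma)$. The two updates give
$$X=\tfrac12\big(U+\mathcal S(\tilde\Gamma-\tau U\Sigma)\big).$$
Given $W_0$, each entry of $\tilde\Gamma$ has a density, and $U\Sigma$ takes finitely many values. Almost surely, then, no argument of $\mathcal S$ vanishes.

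The matrix $\Gamma=\tilde\Gamma\Sigma^{-1/2}$ is standard Gaussian, because $W_0^\top\Sigma^{-1/2}/\sqrt m$ has orthonormal columns.

**Step 1: decoupling the coordinates.** By (F2), $\|\Sigma^{1/2}-I\|_{op}\le2\sqrt{d/m}$ except with probability $2e^{-d/2}$. In that case $\|W_0\|_{op}\le2\sqrt m$. Given such a $W_0$, each entry of $\tilde\Gamma-\Gamma$ is a centered Gaussian with variance at most $4d/m$.

Let $\omega_j$ denote row $j$ of $W_0$. Then
$$(U\Sigma)_{ij}=U_{ij}\Sigma_{jj}+\frac{\langle\omega_j,y\rangle}m,\qquad y=\sum_{l\ne j}U_{il}\,\omega_l .$$
The vector $y$ is independent of $\omega_j$, so $\langle\omega_j,y\rangle/\|y\|$ is standard Gaussian. Also $\|y\|\le\sqrt d\,\|W_0\|_{op}$. A union bound shows that, with probability $1-O(m^{-10})$,
$$\|\tilde\Gamma-\Gamma\|_\infty+\tau\|U\Sigma-U\|_\infty\le\varepsilon:=C\tau\sqrt{d\log m/m}$$
for a constant $C$, and $|\Xi_i|_m\le2$ for all $i$. Since $m\ge d\log^4d$, we have $\tau\varepsilon\to0$.

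**Step 2: thresholding.** On this event, $X_{ij}=0$ if $|\Gamma_{ij}|<\tau-\varepsilon$, and $X_{ij}=\mathcal S(\Gamma_{ij})$ if $|\Gamma_{ij}|>\tau+\varepsilon$. Define
$$\hat X_{ij}=\mathcal S(\Gamma_{ij})\,1_{|\Gamma_{ij}|>\tau},\qquad\bar X_{ij}=1_{|\Gamma_{ij}|\ge\tau-\varepsilon}.$$
The Gaussian density is $O(\tau p)$ on $[\tau-\varepsilon,\tau+\varepsilon]$. Hence $|\Gamma_{ij}|$ falls in this window with probability $O(\tau\varepsilon p)=o(p)$.

If $\beta<1$, then $r=d^{1-\beta+o(1)}\gg\log m$. Apply Bernstein's inequality and a union bound over rows. Except with probability $O(m^{-10})$, every row of $|\Gamma|$ has $o(r)$ entries in the window and $(1+o(1))r$ entries above $\tau$. Taking $\mathcal E$ to be the intersection of the events above completes the proof. ∎
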